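# Sampling Periodic Sets of 2-D Diracs at the Critical Rate with Designed Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maravić and Vetterli reconstruct a periodic set of M two-dimensional (2-D) Diracs from (2M+1)² uniform samples taken with a sinc kernel. We show that other kernels make the count linear in M, for noiseless samples, arbitrary locations, and arbitrary complex weights. An explicit complex kernel within the same frequency band needs only 3M equispaced samples on the diagonal. A bounded complex kernel built from an elliptic function, analytic except at the grid points, works on every uniform grid with at least 2M+1 points. This is optimal among kernels with finitely many discontinuities per period. Both schemes have algebraic reconstruction algorithms. We also show that almost every kernel with a sufficiently wide band determines the signal on any grid with at least 4M+1 points. In dimension d, a bandlimited kernel allows recovery from 3(4d−3)M samples, with polynomially many exact operations for fixed d. Robustness to noise is not claimed.**

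***Index Terms*—Annihilating filters, critical sampling, elliptic functions, finite rate of innovation, Prony's method.**

## I. Introduction

A periodic stream of M Diracs on the line can be reconstructed from 2M+1 uniform samples of a filtered version [20]. In two dimensions, the corresponding data are

$$s[t]=\langle g,\varphi(\cdot-t)\rangle,\qquad t\in\Gamma, \tag{1}$$

where g is the signal, φ is the kernel, and Γ is a uniform lattice. Maravić and Vetterli [8, Prop. 2] proved that a sinc kernel passing the harmonics in [−M,M]², on an $N_x\times N_y$ grid with $N_x,N_y\ge 2M+1$, determines every periodic set of M Diracs. They obtained a linear count only when the Diracs have distinct coordinates along a known axis. They also raised the general question of which kernels permit on the order of M samples.

Later work has mostly counted Fourier coefficients. The best bound we know for a fixed set of coefficients and all configurations is $O(M\log^{d-1}M)$ in dimension d. It is due to Diederichs, Kolountzakis, and Papageorgiou [5] and rests on an interpolation theorem of Sauer [14]. Their reconstruction searches through a large set of candidates.

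Linear counts are known in other settings:

- The methods of [4], [13] choose samples adaptively or exclude collisions between projections.
- The method of [11] uses O(M) lowpass samples, which cannot cover all configurations (see Section II).
- For real weights, 2M(d+1)+1 generic real measurements give uniqueness [1]. These measurements do not have the form (1), and the proof gives no reconstruction algorithm.
- In the plane, moments of x+iy reduce the problem to one variable [10], [16]. These moments are not periodic, and the torus has no continuous one-to-one complex coordinate.

We work in the model (1), with one kernel, one fixed lattice, and no condition on the locations. Our main result replaces the two conditions of [8] by the single condition

$$N_xN_y\ge 2M+1$$

and shows that it is necessary for complex weights and kernels with finitely many discontinuities (Proposition 2). If the kernel must stay within the band used in [8], then 3M samples on the diagonal suffice (Proposition 1). Both results depend on designing the kernel. On rectangular grids this is unavoidable, since the sinc kernel needs at least 4M² samples there.

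Section II fixes notation. Section III treats the bandlimited kernel, and Section IV the critical rate. Section V extends the results to generic kernels and higher dimensions. Section VI discusses cost and limitations.

## II. Periodic Sets of Diracs and Their Samples

We take the period to be one and work on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. For M ≥ 1, let $\mathcal D_M$ be the set of signals

$$g=\sum_{k=1}^{K}c_k\,\delta_{p_k},\qquad 0\le K\le M,$$

with distinct points $p_k$ and nonzero complex weights $c_k$. The number K need not be known. We write $\langle g,f\rangle=\sum_k c_kf(p_k)$.

A kernel on the plane enters (1) only through its periodization, so our kernels are functions $\varphi:\mathbb T^2\to\mathbb C$. A kernel is *bandlimited to* a finite set $\Omega\subset\mathbb Z^2$ if it is a combination of the exponentials $e_m(p)=e^{2\pi i\,m\cdot p}$, $m\in\Omega$.

A *lattice* is a finite subgroup $\Gamma\subset\mathbb T^2$, and $N=|\Gamma|$ is the number of samples. Examples are the $N_x\times N_y$ grid and the diagonal

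$$\Delta_N=\{(q/N,\,q/N):0\le q<N\}.$$

We call φ *M-sufficient* on Γ if the samples (1) determine every $g\in\mathcal D_M$. Equivalently, no nonzero member of $\mathcal D_{2M}$ has all its samples zero. By duality, this holds if and only if the span of the translates $\varphi(\cdot-t)$ interpolates arbitrary values at any 2M points.

Suppose that $\varphi(x,y)=\varphi_1(x)\varphi_2(y)$ and $N_x<2M$. Then some nonzero combination of 2M Diracs on a horizontal line is annihilated by all $N_x$ translates of $\varphi_1$. The same argument applies to y. Hence a separable kernel needs at least 4M² samples on a rectangular grid.

For a character χ of Γ, define the *component*

$$\varphi_\chi(p)=\frac1N\sum_{t\in\Gamma}\chi(t)\varphi(p-t).$$

It satisfies $\varphi_\chi(p+t)=\chi(t)\varphi_\chi(p)$ for $t\in\Gamma$, and

$$\langle g,\varphi_\chi\rangle=\frac1N\sum_{t\in\Gamma}\chi(t)s[t]. \tag{2}$$

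Thus a discrete Fourier transform (DFT) converts the samples into the numbers $\langle g,\varphi_\chi\rangle$ and back. If φ is a sum of functions that transform by distinct characters, those functions are its components, and each is measured separately.

## III. A Bandlimited Kernel with 3M Samples

### A. Annihilating Filter with Known Nodes

We need the errors-and-erasures form of Prony's method [6].

*Lemma 1:* Let $b_n=\sum_{\xi\in U\cup W}a_\xi\xi^n$ be given for $0\le n<L$. Here U and W are disjoint finite sets of nonzero complex numbers, U is known, and $a_\xi\ne0$ on W. If $|U|+2|W|\le L$, then W and all $a_\xi$ can be computed.

*Proof:* Put $P(z)=\prod_{\xi\in U}(z-\xi)=\sum_lP_lz^l$ and $r=\lfloor(L-|U|)/2\rfloor\ge|W|$. For $0\le n<2r$ we know

$$b'_n=\sum_lP_lb_{n+l}=\sum_{\xi\in W}a_\xi P(\xi)\xi^n.$$

A Vandermonde matrix with r rows and $|W|\le r$ distinct nodes has independent columns. Hence a polynomial Q of degree at most r satisfies $\sum_lQ_lb'_{n+l}=0$ for $0\le n<r$ exactly when it vanishes on W. The monic solution of least degree is therefore $\prod_{\xi\in W}(z-\xi)$. A Vandermonde system on $U\cup W$ then gives the $a_\xi$. ∎

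### B. Sums over Fibers

Given a nowhere vanishing function u and any function v, define

$$A(\xi)=\sum_{k:\,u(p_k)=\xi}c_k,\qquad B(\xi)=\sum_{k:\,u(p_k)=\xi}c_kv(p_k). \tag{3}$$

Weights in one fiber of u can cancel, but this takes at least two Diracs. The same count appears in the proof of [5, Th. 9]. It allows us to find B from half as much data as A.

*Lemma 2:* For $g\in\mathcal D_M$, the functions A and B can be computed from the 3M numbers

$$\langle g,u^n\rangle\quad(0\le n<2M),\qquad \langle g,v\bar u^{\,n}\rangle\quad(0\le n<M).$$

*Proof:* The first sequence equals $\sum_\xi A(\xi)\xi^n$, so Lemma 1 with $U=\emptyset$ gives A. The second equals $\sum_\xi B(\xi)\bar\xi^{\,n}$. Put

$$U=\{\bar\xi:A(\xi)\ne0\},\qquad W=\{\bar\xi:A(\xi)=0,\ B(\xi)\ne0\}.$$

Each fiber counted in U contains a Dirac, and each fiber counted in W contains at least two. Hence $|U|+2|W|\le M$, and Lemma 1 gives B. ∎

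### C. Folding the Torus onto an Annulus

Write $X=e^{2\pi ix}$ and $Y=e^{2\pi iy}$. Fix $0<\rho<1$ and set

$$u=X+\rho Y,\qquad v=X^{2M-1}Y^{M-1}(X+i\rho Y).$$

With $\theta=2\pi(y-x)$, we have $u=X(1+\rho e^{i\theta})\neq0$ and

$$|u|^2=1+\rho^2+2\rho\cos\theta,\qquad |v|^2=1+\rho^2-2\rho\sin\theta. \tag{4}$$

A value ξ of u therefore determines θ up to sign. Its fiber consists of the points $p_\pm$ given by

$$X_\pm=\frac{\xi}{1+\rho e^{\pm i\theta}},\qquad Y_\pm=X_\pm e^{\pm i\theta}. \tag{5}$$

If $\sin\theta=0$, the two points coincide and carry the weight $A(\xi)$. Otherwise (4) shows that $v(p_+)\ne v(p_-)$, and (3) gives their weights:

$$c_\pm=\frac{B(\xi)-v(p_\mp)A(\xi)}{v(p_\pm)-v(p_\mp)}. \tag{6}$$

It remains to obtain the data of Lemma 2 from one kernel. Define

$$h_n=\begin{cases}u^n,&0\le n<2M,\\ v\,\bar u^{\,3M-1-n},&2M\le n<3M,\end{cases}\qquad \varphi=(XY)^{-M}\sum_{n=0}^{3M-1}h_n. \tag{7}$$

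Since $\bar u=X^{-1}+\rho Y^{-1}$, each $h_n$ is a homogeneous Laurent polynomial of degree n. A shift by $(1/N,1/N)$ multiplies $(XY)^{-M}h_n$ by $e^{2\pi i(n-2M)/N}$. For $N\ge3M$ these factors are distinct, so the terms of (7) are components of φ on $\Delta_N$.

For $n<2M$, both exponents of every monomial of $h_n$ lie in $[0,2M-1]$. For $n\ge2M$, the exponent of X lies in $[M,2M]$ and that of Y in $[0,M]$. Hence φ is bandlimited to $[-M,M]^2$.

*Folding Algorithm:*

- Compute $\langle g',h_n\rangle$ for $0\le n<3M$ by (2), where $g'=(XY)^{-M}g$.
- Apply Lemma 2 to $g'$ to find A and B.
- For each ξ with $(A(\xi),B(\xi))\ne(0,0)$, compute the fiber (5) and its weights. Discard zero weights.
- Multiply each weight by the value of $(XY)^M$ at its location.

By (6), a fiber with $A=B=0$ contains no Dirac, so none is missed. We have proved the following.

***Proposition 1:*** *The kernel (7) is bandlimited to $[-M,M]^2$. For every $N\ge3M$, the folding algorithm recovers every $g\in\mathcal D_M$ from its N samples on $\Delta_N$.*

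### D. Rectangular Grids and Real Kernels

Recovery used only two properties of the exponentials X and Y. They are coordinates on the torus, and a generator of Γ multiplies both by $e^{2\pi i/N}$.

On the $N\times1$ grid, the pair $(X,XY)$ has these properties. More generally, let $N_x,N_y$ be coprime and choose integers with $aN_y-bN_x=1$. Then

$$X'=X^aY^b,\qquad Y'=X^{a+N_x}Y^{b+N_y}$$

have these properties for the generator $(1/N_x,-1/N_y)$. So every grid with coprime sides and $N_xN_y\ge3M$ admits the same algorithm, with a kernel of wider band.

The kernel can also be made real. For $N\ge6M-1$, the integers n with $|n|<3M$ are distinct modulo N. Every $h_n$ is then a component on $\Delta_N$ of

$$1+2\operatorname{Re}\sum_{n=1}^{3M-1}h_n.$$

This kernel is real and bandlimited to $[-2M,2M]^2$, and the algorithm applies with $g'=g$.

## IV. Critical Sampling on an Arbitrary Lattice

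The last M samples in Section III serve to undo the fold. We now avoid folding by treating the torus as the elliptic curve $\mathbb C/(\mathbb Z+i\mathbb Z)$, with $z=x+iy$. The samples then play the role of the syndrome of an algebraic-geometry code.

### A. An Elliptic Kernel

For a divisor $G=\sum_pG_p[p]$, let $\mathcal L(G)$ be the space of elliptic functions f with $\operatorname{ord}_pf\ge-G_p$ for all p. We use the Riemann–Roch and Abel theorems in the following form [17, Chs. II, III, VI]:

- If $\deg G\ge1$, then $\dim\mathcal L(G)=\deg G$.
- If $\deg G=0$ and $\sum_pG_p\,p\ne0$ in the torus, then $\mathcal L(G)=\{0\}$.

Let Γ be any lattice with $N\ge2M+1$, and put $D=\sum_{t\in\Gamma}[t]$. The Weierstrass zeta function of $\mathbb Z+i\mathbb Z$ has simple poles of residue one at the periods. It satisfies $\zeta(z+1)=\zeta(z)+\pi$ and $\zeta(z+i)=\zeta(z)-i\pi$. Hence $Z(z)=\zeta(z)-\pi\bar z$ is periodic. Define

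$$\kappa(z)=1+Z(z)-\frac1N\sum_{t\in\Gamma}Z(z-t).$$

The terms in $\bar z$ cancel, so $\kappa\in\mathcal L(D)$. Moreover,

$$\operatorname{Res}_t\kappa=\delta_{t,0}-\frac1N\quad(t\in\Gamma),\qquad \sum_{t\in\Gamma}\kappa(z-t)=N. \tag{8}$$

The translates of κ span $\mathcal L(D)$. Indeed, the residues $r_t$ of any $f\in\mathcal L(D)$ sum to zero. By (8), $f-\sum_tr_t\kappa(\cdot-t)$ then has no poles and is constant. Constants also lie in the span by (8).

Off Γ, the function $w(z)=\big(\sum_{t\in\Gamma}|\kappa(z-t)|^2\big)^{-1/2}$ is positive, real analytic, and Γ-periodic. Our kernel is

$$\varphi(z)=\begin{cases}w(z)\kappa(z),&z\notin\Gamma,\\ \delta_{z,0}-1/N,&z\in\Gamma.\end{cases} \tag{9}$$

It satisfies $|\varphi|\le1$ and is real analytic off Γ.

For $f\in\mathcal L(D)$, set $E_p(f)=w(p)f(p)$ if $p\notin\Gamma$, and $E_p(f)=\operatorname{Res}_pf$ if $p\in\Gamma$. In both cases,

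$$E_p(\kappa(\cdot-t))=\varphi(p-t),\qquad \ker E_p=\mathcal L(D-[p]). \tag{10}$$

The samples of g therefore determine the linear functional

$$\Lambda(f)=\sum_kc_kE_{p_k}(f),\qquad f\in\mathcal L(D).$$

Suppose that a nonzero signal with at most 2M Diracs has zero samples, and let $S=\sum_k[p_k]$. Since $\deg(D-S)\ge1$, there is a function

$$f\in\mathcal L(D-S+[p_1])\setminus\mathcal L(D-S).$$

By (10), $\Lambda(f)=c_1E_{p_1}(f)\ne0$, a contradiction. Thus (9) is M-sufficient.

### B. Reconstruction

We adapt the error-locator method for algebraic-geometry codes [7]. We also use Pellikaan's idea of trying more than one auxiliary divisor [12].

Let $g\in\mathcal D_M$ and $S=\sum_k[p_k]$. For a point a, put $F=(M+1)[a]$ and consider the linear equations

$$\Lambda(fh)=0\quad\text{for all }h\in\mathcal L(D-F) \tag{11}$$

in the unknown $f\in\mathcal L(F)$. Every $f\in\mathcal L(F-S)$ is a solution. Since $\deg(F-S)\ge1$, nonzero solutions exist.

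The divisor $G=D-F-S$ has degree $N-M-1-K\ge0$. Call a *exceptional* if this degree is zero and the points of G, counted with multiplicity, sum to zero. This condition prescribes the value of $(M+1)a$ in the torus. Hence at most one of the two points

$$a=0,\qquad a=\frac1{2M+2} \tag{12}$$

is exceptional.

Suppose that a is not exceptional, and let f solve (11). For each k we have $\dim\mathcal L(G+[p_k])>\dim\mathcal L(G)$, so we can choose $h\in\mathcal L(G+[p_k])\setminus\mathcal L(G)$. Then $h\in\mathcal L(D-F)$ and $fh\in\mathcal L(D-S+[p_k])$, so

$$0=\Lambda(fh)=c_kE_{p_k}(fh).$$

By (10), $\operatorname{ord}_{p_k}(fh)\ge1-D_{p_k}$. The choice of h gives $\operatorname{ord}_{p_k}h=F_{p_k}-D_{p_k}$ exactly. Hence $\operatorname{ord}_{p_k}f\ge1-F_{p_k}$.

For $f\ne0$, every $p_k$ thus lies in the support of the effective divisor $\operatorname{div}f+F$. This divisor has degree M+1.

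*Elliptic Annihilation Algorithm:* For each of the two points (12), do the following.

- Find a nonzero solution f of (11).
- Find the support of $\operatorname{div}f+F$.
- Solve (1) for weights on these points. There are at most $M+1\le2M$ points, so there is at most one solution.
- Accept the solution if it exists and has at most M nonzero weights.

A point that is not exceptional leads to acceptance. By M-sufficiency, any accepted signal equals g.

The second step reduces to polynomial root finding. With $\wp_a(z)=\wp(z-a)$, the standard basis of $\mathcal L(F)$ gives $f=P(\wp_a)+\wp_a'\,Q(\wp_a)$ for polynomials P and Q. For the square lattice, $\wp'^2=4\wp^3-g_2\wp$, so

$$f(z)f(2a-z)=P(\wp_a)^2-(4\wp_a^3-g_2\wp_a)\,Q(\wp_a)^2.$$

The right side is a nonzero polynomial in $\wp_a$ of degree at most M+1. We find its roots, invert ℘, and keep the points at which f vanishes. We add a if the pole of f there has order less than M+1.

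### C. Necessity of 2M+1 Samples

The obstruction is the classical one for complex Chebyshev systems [15], also used in [5, Th. 6].

Let φ be M-sufficient and continuous outside a finite set, and suppose that $N\le2M$. The span V of its translates interpolates at any 2M points, so $\dim V=2M$. Fix $2M-2$ points. The functions of V vanishing there form a two-dimensional space, with basis $f_1,f_2$.

For any two further distinct points p and q, interpolation gives

$$f_1(p)f_2(q)-f_2(p)f_1(q)\ne0.$$

Thus $p\mapsto[f_1(p):f_2(p)]$ is a continuous injection from the torus minus a finite set into the Riemann sphere. The complete graph $K_5$ has a polygonal embedding in the torus, and a suitable translate avoids that finite set. We would obtain an embedding of $K_5$ in the sphere, which is impossible.

Together with the construction, this gives our main result.

***Proposition 2:*** *Let $M\ge1$, and let Γ be any lattice with N points, for example a grid with $N=N_xN_y$. There is a kernel with finitely many discontinuities per period whose samples on Γ determine every $g\in\mathcal D_M$ if and only if*

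$$N\ge2M+1.$$

*In that case the bounded kernel (9) works, and the elliptic annihilation algorithm recovers g.*

Dropping all regularity could save at most one sample, since interpolation forces $N\ge2M$. A jump along a line does save it: on the $2M\times1$ grid, take $\sum_{n<2M}u^n$ with the injective function $u=(1+y)X$, $0\le y<1$.

Restricting to real weights also saves little. Let α(k) be the number of ones in the binary expansion of k. Cohen and Handel [3] proved that a continuous map $\mathbb R^2\to\mathbb R^n$ sending any k distinct points to independent vectors must have $n\ge2k-\alpha(k)$. Apply this with $k=2M$ to the real and imaginary parts of the translates, on a disc where they are continuous. It gives $N\ge2M-\alpha(M)/2$.

## V. Generalizations

### A. Almost Every Bandlimited Kernel

One good kernel for 2M Diracs forces almost all kernels to be good for M Diracs. The proof is a dimension count, as in [1], except that our measurements are translates of one function and cannot be chosen independently.

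Let $\Omega\subset\mathbb Z^2$ be finite, and consider two cases:

(a) $\Gamma=\Delta_N$ with $N\ge6M$, and $\Omega\supseteq[-2M,2M]^2$.

(b) Γ is a grid with $N_xN_y\ge4M+1$, and $\Omega\supseteq[-MN_x,MN_x]\times[-MN_y,MN_y]$.

Let ψ be the 2M-sufficient kernel supplied by Proposition 1 in case (a) and by Proposition 2 in case (b). Let $\Omega_\chi$ consist of the $m\in\Omega$ for which $e_m$ restricts to χ on Γ. For $\nu\in\mathcal D_{2M}$, put

$$\Sigma(\nu)=\{\chi:\langle\nu,e_m\rangle\ne0\text{ for some }m\in\Omega_\chi\}.$$

We claim that

$$\chi\notin\Sigma(\nu)\ \Longrightarrow\ \langle\nu,\psi_\chi\rangle=0. \tag{13}$$

In case (a), this holds because $\psi_\chi$ is a combination of the $e_m$ with $m\in\Omega_\chi$.

In case (b), $\Omega_\chi$ contains a block $m_0+(aN_x,bN_y)$, $0\le a,b<2M$. The pair $(X^{N_x},Y^{N_y})$ distinguishes the cosets of Γ, and polynomials of degree less than 2M in each variable interpolate at any 2M points. Hence $\chi\notin\Sigma(\nu)$ forces $\sum c_ke_{m_0}(p_k)=0$ over each coset. Since $\psi_\chi/e_{m_0}$ is constant on cosets, (13) follows.

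Parametrize the nonzero $\nu\in\mathcal D_{2M}$ by their weights and the values $(X_k,Y_k)$. Partition the parameter space according to the number of Diracs, the set $\Sigma=\Sigma(\nu)$, and which locations equal which points of Γ. This gives finitely many semialgebraic pieces.

On each piece, the map $\nu\mapsto(\langle\nu,\psi_\chi\rangle)_{\chi\in\Sigma}$ is continuous. By (13) and 2M-sufficiency, it is injective up to reordering the Diracs, and hence locally injective. Invariance of domain bounds the real dimension of the piece by $2|\Sigma|$. The piece is invariant under scaling the weights, so its subset with $c_1=1$ has dimension at most $2|\Sigma|-2$.

By (2), a kernel $\sum_{m\in\Omega}\Phi_me_m$ gives ν zero samples exactly when

$$\sum_{m\in\Omega_\chi}\Phi_m\langle\nu,e_m\rangle=0\qquad(\chi\in\Sigma).$$

These equations are nontrivial and involve disjoint sets of variables, so they have real codimension $2|\Sigma|$. The pairs $(\nu,\Phi)$ that satisfy them, with $c_1=1$, form a semialgebraic set of dimension at most $2|\Omega|-2$. Projection does not increase semialgebraic dimension [2, Sec. 2.8], which proves the following.

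***Proposition 3:*** *In cases (a) and (b), the kernels bandlimited to Ω that fail to be M-sufficient form a null set in $\mathbb C^\Omega$.*

In particular, there are M-sufficient kernels on $\Delta_{6M}$ whose Fourier coefficients are arbitrarily close to those of the sinc kernel of band $[-2M,2M]^2$.

### B. Diracs in d Dimensions

The definitions of Section II and Lemmas 1 and 2 apply on $\mathbb T^d$. Fibers can now contain many Diracs, so we use several maps whose collisions are rare in total. Separating measures by finitely many nonlinear maps is familiar from the theory of Kolmogorov superpositions [19]. Our decoder follows the greedy decoders for expander graphs [18], [21].

Let $d\ge2$, $d'=d-1$, and $R=4d'+1$. Choose positive real trigonometric polynomials $P_1,\dots,P_R$ on $\mathbb T^{d'}$, of degree at most M in each variable. Each has $J=(2M+1)^{d'}$ coefficients in the basis of products of sines and cosines. We require the RJ coefficients to be algebraically independent over $\mathbb Q$, which holds for almost every choice.

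A point of a finite set $S\subset\mathbb T^{d'}$ is *alone for r* if no other point of S has the same value of $P_r$.

*Lemma 3:* If $|S|=n\le2M$, there are at least $(2d'+1)n$ pairs $(p,r)$ with p alone for r.

*Proof:* Put $\epsilon_r=n-|P_r(S)|$. Let $\mathbb F$ be the field generated by the numbers $\cos2\pi x$ and $\sin2\pi x$, where x runs over all coordinates of points of S. Its transcendence degree over $\mathbb Q$ is at most $d'n$.

Products of univariate interpolants show that our polynomial space interpolates arbitrary real values on S. The coincidences among the values of $P_r$ therefore impose $\epsilon_r$ independent linear equations over $\mathbb F$ on its coefficients. Adjoining all coefficients to $\mathbb F$ and comparing transcendence degrees gives

$$RJ\le d'n+\sum_r(J-\epsilon_r).$$

Thus $\sum_r\epsilon_r\le d'n$. At most $2\epsilon_r$ points fail to be alone for r, so at least $(R-2d')n$ pairs remain. ∎

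Write $z_l=e^{2\pi ix_l}$, and define

$$u_r=z_1P_r(x_2,\dots,x_d),\qquad \ell_r=\sum_{l=2}^dr^{\,l-2}z_l,$$

$$\varphi=\sum_{r=1}^Rz_1^{3M(r-1)}\left(\sum_{n=0}^{2M-1}u_r^n+z_1^{3M-1}\ell_r\sum_{n=0}^{M-1}\bar u_r^{\,n}\right). \tag{14}$$

The 3MR terms have the distinct degrees $0,\dots,3MR-1$ in $z_1$. For $N\ge3MR$, the samples at $(q/N,0,\dots,0)$ therefore measure each term separately.

For each r, apply Lemma 2 to the signal $z_1^{3M(r-1)}g$, with $u=u_r$ and $v=z_1^{3M-1}\ell_r$. The value of $u_r$ determines both $z_1=u_r/|u_r|$ and $P_r=|u_r|$. So we can divide out the powers of $z_1$ and treat each value of $x_1$ separately.

For the slice ν of g at that value, viewed on $\mathbb T^{d'}$, we obtain

$$A_r(\xi)=\sum_{P_r(p_k)=\xi}c_k,\qquad B_r(\xi)=\sum_{P_r(p_k)=\xi}c_k\ell_r(p_k).$$

Let $T(\nu)=\sum_r|\operatorname{supp}A_r|$. Initially $T\le RM$. By Lemma 3,

$$T(\nu)\ge(2d'+1)\,|\operatorname{supp}\nu|\qquad\text{if }|\operatorname{supp}\nu|\le2M. \tag{15}$$

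In particular, every nonzero slice is detected.

*Greedy Algorithm:* For each detected slice, repeat the following while $T>0$.

- Choose, in all possible ways, $d'$ distinct indices r and a value $\xi_r\in\operatorname{supp}A_r$ for each. Solve the Vandermonde system $\ell_r(z)=B_r(\xi_r)/A_r(\xi_r)$.
- If all $|z_l|=1$, record the resulting point p as a candidate. Give it the weight $c=A_r(\xi_r)$ for the smallest chosen r.
- Select a candidate with $T(\nu-c\delta_p)<T(\nu)$. Add $c\delta_p$ to the output, replace ν by $\nu-c\delta_p$, and update all $A_r$ and $B_r$.

The residual ν always has at most $2M-1$ Diracs. This is true initially. One step leaves at most 2M Diracs, so (15) applies and gives $|\operatorname{supp}\nu|\le RM/(2d'+1)<2M$.

If $\nu\ne0$, Lemma 3 provides a Dirac that is alone for at least $2d'+1$ indices. It appears among the candidates with its correct weight. Subtracting it removes at least $2d'+1$ nonzero values of the $A_r$ and creates at most $2d'$. A step is therefore always possible.

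After at most RM steps we have $T=0$, and then $\nu=0$ by (15). Each step tests at most $(RM)^{d'}$ candidates.

Conversely, for a continuous M-sufficient kernel, the samples are a continuous and locally injective function of $(d+2)M$ real parameters. Invariance of domain gives $2N\ge(d+2)M$. We conclude as follows.

***Proposition 4:*** *Let $d\ge2$ and $N\ge3(4d-3)M$. With the bandlimited kernel (14), every set of at most M complex-weighted Diracs on $\mathbb T^d$ can be recovered from N equispaced samples on the first coordinate axis. Recovery takes $(dM)^{O(d)}$ exact operations and O(d) univariate root findings. Every continuous M-sufficient kernel needs $N\ge(d+2)M/2$, so the order dM is optimal among such kernels.*

## VI. Complexity and Limitations

### A. Complexity

We count exact arithmetic operations and comparisons, and we allow evaluation of the elementary functions that convert nodes into coordinates. Root finding is listed separately.

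For $N=3M$, the folding algorithm uses one DFT, two runs of the Berlekamp–Massey algorithm [9], and two Vandermonde solves. Its cost is O(M²) operations, plus root finding for two polynomials of degrees at most M and M/2. The subspace algorithm used in [8] for arbitrary configurations is reported there to cost O(M⁶).

For $N=2M+1$, the system (11) has size $M\times(M+1)$. Each entry is a fixed linear combination of the samples. Once these combinations are precomputed, the elliptic algorithm takes O(M³) operations. It also needs two root findings of degree at most M+1, O(M) inversions of ℘, and O(M²) evaluations of the kernel and the Weierstrass functions.

Proposition 3 concerns uniqueness only and supplies no efficient decoder.

### B. Noise

All results assume exact samples, and we report no numerical experiments. The algorithms use exact rank and equality tests. The Vandermonde systems can be poorly conditioned, and the denominator of (6) is small near the fold. The kernel (9) is discontinuous at the lattice points, so the samples can change abruptly when a Dirac passes through one.

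## VII. Conclusion

For complex weights and kernels with finitely many discontinuities, the minimum number of uniform samples that determines a periodic set of M Diracs in two dimensions is exactly 2M+1. It is attained on every lattice of that size. Within the band of [8], 3M diagonal samples suffice, and in dimension d the optimal order for continuous kernels is dM.

Two questions remain. For continuous kernels in two dimensions, we have placed the minimum only between 2M+1 and 3M. Also, our samples mix many Fourier coefficients through aliasing, so they do not decide whether O(M) fixed individual coefficients suffice, a question left open in [5].
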